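# RANDOMIZED ADAPTIVE OPTIMIZATION OF CONVEX INTEGRAL FUNCTIONALS WITHOUT ELLIPTICITY OR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization in $W^{1,p}$, $1<p<\infty$, of integral functionals whose integrand is a convex function of the gradient that may be degenerate, non-smooth or infinite. More generally, we allow any maximal monotone constitutive law independent of the space variable. We construct a randomized adaptive wavelet algorithm which accesses the law only through its pointwise resolvent. Suppose that the data, and the gradient and flux of some solution, admit $N$-term approximations of order $N^{-s}$ with $0<s<s^*$. After an expected number $O(N)$ of resolvent evaluations, the algorithm has mean backward error $O(N^{-s})$ and mean monotonicity gap $O(N^{-2s})$. The constants do not depend on the law. We obtain $s^*=1/\max(d,p,p')$ for spline wavelets on the $d$-dimensional torus, $d\ge2$, and $s^*=1/\max(p,p')$ for piecewise linear wavelets on simply connected polygons. For $p=2$, no algorithm with pointwise access to the law can raise the threshold $1/d$, even for uniformly elliptic integrands.

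**Keywords:** non-smooth optimization, maximal monotone operators, adaptive methods, nonlinear approximation, wavelets, randomized algorithms.

**AMS MSC:** 65K10, 65T60, 65Y20, 47H05

## 1. Introduction

Many models of continuum mechanics lead to the minimization of

$$J(v)=\int_\Omega W(\nabla v)-\langle f,v\rangle \tag{1.1}$$

with a convex integrand $W$. Often convexity is the only structure available. For viscoplastic fluids $W$ is not differentiable, in elastoplastic torsion it takes the value $+\infty$, and in optimal design it is not strictly convex.

The benchmark for adaptive methods was set by Cohen, Dahmen and DeVore [5]: if the solution can be approximated by $N$ wavelets with error $N^{-s}$, then this accuracy should be reached with work of order $N$. Canuto and Urban [3] began to carry this program over to convex minimization in Banach spaces, and named constrained and non-smooth problems as its final aim. Their steepest descent method converges for elliptic functionals whose derivative is uniformly continuous on bounded sets. They prove optimality for $p=2$ and a Lipschitz derivative, provided that a sparse evaluation routine for the derivative is available. For the nonlinear Laplacian they perturb the functional and obtain convergence without a rate.

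To our knowledge, the subsequent results on optimal adaptive cost all require a stable problem with a Lipschitz nonlinearity; see [6] for wavelets and [12] for finite elements. Optimal rates in the number of unknowns, with the discrete problems solved exactly, are known for the $p$-Laplacian [2], for strongly monotone equations with elements of higher order [11], and for the Poisson problem in $W^{1,p}$ under stability assumptions [13]. For general convex integrands [4] and implicit constitutive laws [15] there are convergence results without rates. Greedy methods give rates for smooth functionals, but each of their steps minimizes over all functions selected so far [18]. Splitting methods apply to any convex integrand. However, the general bound for a nonexpansive iteration is of order $1/\varepsilon$ steps for a residual $\varepsilon$ [19]. This amounts to $N^{1+s}$ local evaluations at accuracy $N^{-s}$, even if a good discrete space is given in advance.

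We show that, for rates $s$ below a threshold $s^*$, neither ellipticity nor smoothness is needed. We assume that the gradient and the flux of some solution, as well as the data, can be approximated at the rate $s$. The integrand must not depend on $x$, and it is accessed through a minimization problem in a fixed number of variables. Our algorithm is randomized and solves $O(N)$ such local problems in expectation (Theorem 5.1). The remaining arithmetic adds a logarithmic factor; on polygons this last statement needs a slight additional decay of the coefficients (Proposition 6.1).

Since solutions need be neither unique nor stable, the general result concerns the *backward error*. In the mean, the output lies within $O(N^{-s})$ of an exact solution for data perturbed by $O(N^{-s})$. We also bound the monotonicity gap, which is the symmetric Bregman distance to the given solution. For $p=2$ this yields the rate $N^{-s}$ in $H^1$ for strongly convex non-smooth integrands, and the rate $N^{-2s}$ in energy for degenerate integrands with Lipschitz gradient.

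For $p=2$ and spline wavelets we have $s^*=1/d$. Theorem 6.2 shows that for $s>1/d$ the same balance is impossible even for uniformly elliptic integrands with Lipschitz gradient. Thus these integrands and arbitrary convex ones have the same threshold. We do not settle the endpoint $s=1/d$, and we do not claim that $s^*$ is sharp for $p\ne2$.

Several ingredients are known. The formulation with two orthogonal subspaces is that of Spingarn [23]. The descent direction comes from Minty's parametrization [20] and is the separating functional of projective splitting [10]. The update is a mirror descent step [21]; see [1] for stochastic mirror descent in Banach spaces. Sampling at basis-dependent densities is familiar from [7, 16], and Lemma 4.1 is an inequality of Hajłasz type [14]. The new element is a two-point sampling rule whose density is generated by the current iterate. It selects the active wavelets and evaluates the nonlinearity at the same time, with errors controlled uniformly over all monotone laws. The analysis uses no error reduction per step.

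Section 2 describes the problem and Section 3 transfers it to sequence spaces. The algorithm is defined in Section 4 and analyzed in Section 5. Section 6 contains the operation count and the lower bound, and Section 7 gives examples.

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Up to Section 6, constants depend only on the dimensions, the exponents and the wavelet system, unless stated otherwise. A prime on an exponent denotes its conjugate.

## 2. Convex Optimization and Monotone Laws

**2.1. General Assumptions.** Let $d\ge2$, and let $\Omega$ be the torus $\mathbb T^d$ or a bounded polytope in $\mathbb R^d$. Put $p_+=p$, $p_-=p'$ and $\langle a,b\rangle=\int_\Omega a\cdot b$. Let $E_\pm\subset L^{p_\pm}(\Omega;\mathbb R^m)$ be closed subspaces with $\langle E_+,E_-\rangle=0$. Given data $a_0\in L^p$ and $b_0\in L^{p'}$, we look for

$$a^*\in a_0+E_+,\qquad b^*\in b_0+E_-,\qquad b^*(x)\in A(a^*(x))\quad\text{a.e.} \tag{2.1}$$

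**Assumption 2.1.** *The law $A:\mathbb R^m\rightrightarrows\mathbb R^m$ is maximal monotone, $0\in A(0)$, and (2.1) has a solution.*

The condition $0\in A(0)$ can be arranged by translating the graph and subtracting constants from the data.

To minimize (1.1) over $u_D+W^{1,p}_0(\Omega)$, with $W$ proper, convex and lower semicontinuous, take $A=\partial W$, $a_0=\nabla u_D$ and $f=-\operatorname{div}b_0$. Let $E_+=\nabla W_0^{1,p}(\Omega)$, with periodic functions on the torus, and let $E_-$ consist of the divergence-free fields. Then (2.1) is the optimality system: $a^*=\nabla u$ for a minimizer $u$, and $b^*$ is an associated flux. Systems are treated in the same way.

Problem (2.1) is symmetric under the exchange of $(a,p,A)$ with $(b,p',A^{-1})$. *We therefore assume $p\ge2$ from now on.*

**2.2. The Local Resolvent.** Let $\phi(r)=|r|^{p-2}r$ and $\gamma>0$. For $a,b\in\mathbb R^m$ there is a unique $r\in\mathbb R^m$ such that

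$$b+\gamma\phi(r)\in A(a-r). \tag{2.2}$$

Indeed, $A+\gamma\phi(\cdot-a)$ is maximal monotone, strictly monotone and coercive [22, Ch. 12]. If $A=\partial W$, then $\xi=a-r$ minimizes $W(\xi)-b\cdot\xi+\frac\gamma p|\xi-a|^p$.

**Assumption 2.2.** *A procedure* **RESOLVE**$:[a,b,\gamma]\mapsto r$ *solving (2.2) is available.*

This is our only access to $A$. The following estimates are proved in Appendix A.

**Lemma 2.3.** *Let $\gamma=1$, and let $r,\tilde r$ correspond to $(a,b)$ and $(\tilde a,\tilde b)$. Then*

$$
\begin{aligned}
|r-\tilde r|&\lesssim|a-\tilde a|+|b-\tilde b|^{1/(p-1)},\\
|\phi(r)-\phi(\tilde r)|&\lesssim(|r|+|\tilde r|)^{p-2}|a-\tilde a|+|b-\tilde b|.
\end{aligned}
$$

*Moreover, $\tilde r=0$ if $\tilde a=\tilde b=0$.*

Given fields $a,b$, we apply (2.2) pointwise and set $\xi=a-r$, $\zeta=b+\gamma\phi(r)$. Since $\zeta\in A(\xi)$, the *monotonicity gap*

$$\mathcal G:=\langle\xi-a^*,\zeta-b^*\rangle$$

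is nonnegative. For $\gamma=1$, expanding it gives

$$\langle\phi(r),a-a^*\rangle-\langle r,b-b^*\rangle=\mathcal G+\|r\|_{L^p}^p-\langle a-a^*,b-b^*\rangle. \tag{2.3}$$

The last term vanishes if $a\in a_0+E_+$ and $b\in b_0+E_-$. Thus $(\phi(r),-r)$ can take the place of the derivative of $J$.

## 3. The Problem in Sequence Spaces

**3.1. Wavelet Systems.** Let $\mathcal C_0,\mathcal C_1,\dots$ be nested partitions of $\Omega$ into shape-regular cubes or simplices, those of $\mathcal C_j$ having diameter $\sim2^{-j}$. We use vector fields $\psi_\lambda$ indexed by a disjoint union

$$\mathcal J=\mathcal J_+\cup\mathcal J_-,\qquad \mathcal J_\pm=\mathcal U_\pm\cup\mathcal D_\pm .$$

The indices in $\mathcal U=\mathcal U_+\cup\mathcal U_-$ carry the unknowns, and those in $\mathcal D=\mathcal D_+\cup\mathcal D_-$ carry the data. Each index has a level $|\lambda|\in\mathbb N_0$. We write $p_\lambda=p_\pm$ for $\lambda\in\mathcal J_\pm$, and likewise for other exponents. An index is *regular* if $\int_\Omega\psi_\lambda=0$, and *exceptional* otherwise.

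**Assumption 3.1.** *We have $\psi_\lambda\in E_\pm$ for $\lambda\in\mathcal U_\pm$. Each $\psi_\lambda$ is piecewise polynomial of bounded degree on $\mathcal C_{|\lambda|}$ and satisfies $|\psi_\lambda|\lesssim2^{|\lambda|d/p_\lambda}$. It vanishes outside a nonempty union $S_\lambda$ of cells of $\mathcal C_{|\lambda|}$ with $\operatorname{diam}S_\lambda\lesssim2^{-|\lambda|}$. Every point lies in at most $n_0$ sets $S_\lambda$ of each level. In addition, one of the following holds.*

*Case I. Each $\psi_\lambda$ is Lipschitz on $\Omega$ with constant $\lesssim2^{|\lambda|(1+d/p_\lambda)}$, and the exceptional indices have bounded level. We set $s^*=1/\max(d,p)$.*

*Case II. $\Omega$ is a polytope, the cells are simplices, and $\operatorname{dist}(S_\lambda,\partial\Omega)\lesssim2^{-|\lambda|}$ for exceptional $\lambda$. We set $s^*=1/((d-1)p)$.*

On the torus, Case I holds for the following systems. For $\mathcal U_+$ take gradients of $C^1$ spline wavelets. For $\mathcal U_-$ take the constants and the periodized continuous divergence-free spline wavelets of [17]. For $\mathcal D_\pm$ take continuous spline wavelets in each component.

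On a simply connected polygon, Case II holds for the piecewise linear wavelets of [8]. For $\mathcal U_+$ take the gradients of those vanishing on the boundary, and for $\mathcal U_-$ the curls of those without boundary conditions. Haar wavelets serve for the data. Note that both cases give $s^*=1/p$ when $d=2$.

For a sequence $\boldsymbol v$ on $\mathcal J$, put

$$\Psi_\pm\boldsymbol v=\sum_{\lambda\in\mathcal J_\pm}v_\lambda\psi_\lambda,\qquad
\|\boldsymbol v\|_{\mathcal A^s_\pm}=\sup_{n\ge1}n^{s+1/p_\pm}v_n^\pm,$$

where $(v^\pm_n)$ is the non-increasing rearrangement of $(|v_\lambda|)_{\lambda\in\mathcal J_\pm}$. These are the usual sequence classes for $N$-term approximation in $L^{p_\pm}$ at the rate $N^{-s}$ [9]. No tree structure is imposed.

**Assumption 3.2.** *For some solution of (2.1) there is a sequence $\boldsymbol z$ with*

$$a^*=\Psi_+\boldsymbol z,\quad b^*=\Psi_-\boldsymbol z,\quad a_0=\Psi_+(\boldsymbol z|_{\mathcal D}),\quad b_0=\Psi_-(\boldsymbol z|_{\mathcal D}),$$

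*and $\|\boldsymbol z\|_{\mathcal A_\pm^{s_\pm}}\le B_\pm$, where $B_\pm>0$ and $0<s_\pm<s^*$. The data coefficients of modulus above any given threshold are available to the algorithm.*

For the systems on the torus, such a sequence exists if $a^*,a_0$ and $b^*,b_0$ belong to the respective Besov spaces $B^{s_\pm d}_{q_\pm,q_\pm}$, where $1/q_\pm=s_\pm+1/p_\pm$; see [9, 17].

**3.2. Basic Estimates.** Fix $\bar s$ with $\max(s_+,s_-)<\bar s<s^*$ and set

$$\frac1{\tau_\pm}=\bar s+\frac1{p_\pm},\qquad \epsilon=\frac12\Big(\frac1p-\bar s\Big).$$

Since $0<\bar s<1/p$, we have

$$1<\tau_-\le\tau_+,\qquad \tau_\pm<q_\pm<p_\pm<\tau_\mp',\qquad (p-2)\tau_+'<p. \tag{3.1}$$

In Case I put $\nu=1/d$ and $\omega_\mu=1_{S_\mu}$. In Case II choose $\nu$ with $\bar s<\nu<1/(d\tau_+)$, which is possible because $\bar s<s^*$, and put

$$\omega_\mu(x)=\ell_{|\mu|}(x)^{-\nu d}\,1_{S_\mu}(x).$$

Here $\ell_i(x)$ is the smallest barycentric coordinate of $x$ in its cell of $\mathcal C_i$. In both cases

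$$\bar s<\nu\le1/d,\qquad \omega_\mu\ge1_{S_\mu},\qquad \int_\Omega\omega_\mu^{\tau_\mu}\sim2^{-|\mu|d}. \tag{3.2}$$

For a field $f$ and $x,x'\in S_\lambda$, define

$$
Q_\lambda f=\begin{cases}(\psi_\lambda(x)-\psi_\lambda(x'))\cdot(f(x)-f(x')),&\lambda\text{ regular},\\ \psi_\lambda(x)\cdot f(x)+\psi_\lambda(x')\cdot f(x'),&\lambda\text{ exceptional}.\end{cases}
$$

Correspondingly, let $[f]_\lambda$ be $|f(x)-f(x')|$ or $|f(x)|+|f(x')|$. Finally, let

$$I_\lambda(F)=\frac1{2|S_\lambda|}\int_{S_\lambda}\int_{S_\lambda}F(x,x')\,dx\,dx'.$$

Then $Q_\lambda f$ is symmetric in $(x,x')$, and

$$I_\lambda(Q_\lambda f)=\langle f,\psi_\lambda\rangle,\qquad |Q_\lambda f|\lesssim2^{|\lambda|d/p_\lambda}[f]_\lambda. \tag{3.3}$$

**Lemma 3.3.** *Let $|\mu|=i$ and $|\lambda|=j$. For almost all $x,x'\in S_\lambda$,*

$$[\psi_\mu]_\lambda\lesssim2^{id/p_\mu}\,2^{-\nu d(j-i)_+}\big(\omega_\mu(x)+\omega_\mu(x')\big).$$

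*Proof.* We may assume that $x$ or $x'$ lies in $S_\mu$. For $j\le i$, or for bounded $j$, the claim follows from the bound on $|\psi_\mu|$. Let $j>i$.

If $\lambda$ is regular, then in Case I the Lipschitz bound gives $[\psi_\mu]_\lambda\lesssim2^{id/p_\mu}2^{i-j}$. This suffices since $\nu d\le1$. In Case II an inverse inequality gives the same bound if $x$ and $x'$ lie in the same cell of $\mathcal C_i$.

In the remaining situations of Case II, either the points lie in different cells or $\lambda$ is exceptional. Each point is then within $C2^{-j}$ of the boundary of its own cell. Hence $\omega_\mu\gtrsim2^{\nu d(j-i)}1_{S_\mu}$ at both points, and the bound on $|\psi_\mu|$ suffices again. □

The next lemma is a form of Temlyakov's inequality; see [9]. It also shows that the series in Assumption 3.2 converge in $L^{p_\pm}$.

**Lemma 3.4.** *If $0<\kappa<p_\pm$ and $|v_\lambda|\le1$ for all $\lambda$, then*

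$$\Big\|\sum_{\lambda\in\mathcal J_\pm}|v_\lambda||\psi_\lambda|\Big\|_{L^{p_\pm}}^{p_\pm}\lesssim\sum_{\lambda\in\mathcal J_\pm}|v_\lambda|^\kappa.$$

*Proof.* Let $G=\sum_{\mathcal J_\pm}|v_\lambda|^\kappa2^{|\lambda|d}1_{S_\lambda}$. The function on the left is bounded by a multiple of

$$\sum_{i\ge0}2^{id/p_\pm}\min\{1,(2^{-id}G)^{1/\kappa}\}\lesssim G^{1/p_\pm},$$

as one sees by splitting the sum at $2^{id}=G$. Raise to the power $p_\pm$ and integrate. □

**Lemma 3.5.** *For finitely supported $\boldsymbol y$,*

$$\sum_{\lambda\in\mathcal J_\mp}|\langle\Psi_\pm\boldsymbol y,\psi_\lambda\rangle|^{\tau_\pm}\lesssim\sum_{\mu\in\mathcal J_\pm}|y_\mu|^{\tau_\pm}.$$

*Proof.* Write $\tau=\tau_\pm$. Let $\boldsymbol y^{(i)}$ be the part of $\boldsymbol y|_{\mathcal J_\pm}$ of level $i$, and let $F_i=\sum_\mu|y^{(i)}_\mu|\omega_\mu$. By (3.2) and bounded overlap, $\|F_i\|_{L^\tau}\lesssim2^{-id/\tau}\|\boldsymbol y^{(i)}\|_{\ell_\tau}$. For $\lambda\in\mathcal J_\mp$ of level $j$, (3.3), Lemma 3.3 and Hölder's inequality give

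$$|\langle\Psi_\pm\boldsymbol y^{(i)},\psi_\lambda\rangle|\lesssim2^{jd/p_\mp+id/p_\pm-\nu d(j-i)_+-jd/\tau'}\|F_i\|_{L^\tau(S_\lambda)}.$$

The $\ell_\tau$-norm of these numbers over level $j$ is therefore at most

$$C\,2^{\bar sd(j-i)-\nu d(j-i)_+}\|\boldsymbol y^{(i)}\|_{\ell_\tau}.$$

Since $0<\bar s<\nu$, the factor decays geometrically in $|j-i|$. Young's convolution inequality concludes the proof. □

## 4. A Randomized Adaptive Algorithm

The algorithm depends on two thresholds $\delta_\pm>0$ and a maximal level $L\le\infty$. We divide $a$ and the coefficients on $\mathcal J_+$ by $\delta_+$, divide $b$ and the coefficients on $\mathcal J_-$ by $\delta_-$, and replace $A$ by $\delta_-^{-1}A(\delta_+\,\cdot)$. Assumption 2.1 is preserved. In these *scaled variables* we use (2.2) with $\gamma=1$, which corresponds to $\gamma=\delta_-\delta_+^{1-p}$ in the original ones.

**4.1. Coarsening and the Sampling Density.** We split every sequence as $\boldsymbol v=\hat{\boldsymbol v}+\check{\boldsymbol v}$, where $\hat{\boldsymbol v}$ retains the entries of modulus at least one.

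The state of the algorithm is a finitely supported sequence $\boldsymbol\theta$ on $\mathcal U$. It determines

$$w_\lambda=\operatorname{sign}(\theta_\lambda)|\theta_\lambda|^{\tau_\lambda'-1}\quad(\lambda\in\mathcal U),\qquad w_\lambda=\hat z_\lambda\quad(\lambda\in\mathcal D),$$

and the coarsened fields $a=\Psi_+\hat{\boldsymbol w}$ and $b=\Psi_-\hat{\boldsymbol w}$. Let $r$ be their residual from (2.2), and put

$$f_\lambda=\phi(r)\quad(\lambda\in\mathcal U_+),\qquad f_\lambda=-r\quad(\lambda\in\mathcal U_-).$$

We sample at the density $M/\Gamma$, where

$$M=\frac1{|\Omega|}+\sum_{\mu\in\mathcal J}2^{|\mu|d}\big(|\hat w_\mu|\,\omega_\mu\big)^{\tau_\mu},\qquad \Gamma=\int_\Omega M. \tag{4.1}$$

By (3.2), $1\le\Gamma\lesssim1+\sum_\mu|w_\mu|^{\tau_\mu}$. One may regard $M^{-1/d}$ as a local mesh size. For $x,x'\in S_\lambda$ we write

$$\bar M=\max\{M(x),M(x')\},\qquad H=2^{-|\lambda|d}\bar M.$$

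**Lemma 4.1.** *Almost everywhere, $[a]_\lambda\lesssim\bar M^{1/p}H^{\bar s}$ and $[b]_\lambda\lesssim\bar M^{1/p'}H^{\bar s}$.*

*Proof.* By (4.1), $|\hat w_\mu|\omega_\mu\le(2^{-|\mu|d}M)^{1/\tau_\mu}$. With $j=|\lambda|$, Lemma 3.3 and bounded overlap give

$$[\Psi_\pm\hat{\boldsymbol w}]_\lambda\lesssim\bar M^{1/\tau_\pm}\sum_{i\ge0}2^{-id\bar s}2^{-\nu d(j-i)_+}\lesssim\bar M^{1/\tau_\pm}2^{-jd\bar s}=\bar M^{1/p_\pm}H^{\bar s}.\qquad\square$$

**4.2. The Descent Step.** Let $c_0=(1-2^{-d\epsilon})/n_0$ and

$$\rho_j(x)=\begin{cases}c_0\,M(x)\,\big(2^{-jd}M(x)\big)^{-\epsilon},&M(x)\ge2^{jd},\\0,&\text{otherwise.}\end{cases}$$

Summing a geometric series shows that $\sum_{\lambda:\,x\in S_\lambda}\rho_{|\lambda|}(x)\le M(x)$. Hence the following procedure is well defined.

**STEP:** $[\boldsymbol\theta]\mapsto\boldsymbol\theta$

1. Draw $x\in\Omega$ with density $M/\Gamma$.
2. Draw at most one index $\lambda\in\mathcal U$ with $|\lambda|\le L$ and $x\in S_\lambda$, each having probability $\rho_{|\lambda|}(x)/M(x)$. If none is drawn, RETURN.
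3. Draw $x'$ uniformly in $S_\lambda$. Compute $r(x)$ and $r(x')$ by **RESOLVE**.
4. Replace $\theta_\lambda$ by $\theta_\lambda-\Delta$, where
$$\Delta=\frac{Q_\lambda f_\lambda(x,x')}{\rho_{|\lambda|}(x)+\rho_{|\lambda|}(x')}.$$

**4.3. The Adaptive Algorithm.** Each step advances an internal clock by $1/\Gamma$. We stop at a random time before one.

**Algorithm 4.2. SOLVE:** $[\delta_+,\delta_-,L]\mapsto[a,b]$

1. Pass to scaled variables. Set $\boldsymbol\theta:=\boldsymbol0$ and $t:=0$, and draw $T$ uniformly in $(0,1)$.
2. While $t+1/\Gamma\le T$, set $t:=t+1/\Gamma$ and then $\boldsymbol\theta:=$ **STEP**$[\boldsymbol\theta]$.
3. Return $a$ and $b$ in the original variables.

## 5. The Rate of Convergence

**Theorem 5.1.** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, so that in particular $0<s_\pm<s^*$. Given $N\ge1$, run* **SOLVE** *with*

$$\delta_\pm=B_\pm N^{-s_\pm-1/p_\pm}.$$

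*Take $L=\infty$, or any $L$ such that $|z_\lambda|<\delta_\pm$ for all $\lambda\in\mathcal J_\pm$ with $|\lambda|>L$. Then the number $K$ of steps satisfies*

$$\mathbb E K\lesssim N.$$

*The algorithm calls* **RESOLVE** *at most $2K$ times and stores at most $2N+K$ coefficients. Its output $(a,b)$ and the associated fields $(\xi,\zeta)$, which obey $\zeta\in A(\xi)$ almost everywhere, satisfy*

$$\big(\mathbb E\|a-\xi\|_{L^p}^p\big)^{1/p}\lesssim B_+N^{-s_+},\qquad
\big(\mathbb E\|b-\zeta\|_{L^{p'}}^{p'}\big)^{1/p'}\lesssim B_-N^{-s_-}, \tag{5.1}$$

$$0\le\mathbb E\,\langle\xi-a^*,\zeta-b^*\rangle\lesssim B_+B_-N^{-s_+-s_-}. \tag{5.2}$$

*The constants do not depend on $A$.*

Throughout the proof we use scaled variables. The rearrangements of $\boldsymbol z$ then satisfy $z_n^\pm\le(N/n)^{1/q_\pm}$. Thus $\hat{\boldsymbol z}$ has at most $2N$ entries, and splitting the sums at $n=N$ gives

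$$\sum_{\mathcal J_\pm}|\hat z_\lambda|^{\tau_\pm}\lesssim N,\qquad \sum_{\mathcal J_\pm}|\check z_\lambda|^\kappa\lesssim N\quad\text{for each fixed }\kappa>q_\pm. \tag{5.3}$$

We measure progress by

$$X(\boldsymbol\theta)=N+\sum_{\lambda\in\mathcal U}\Big(\frac{|\theta_\lambda|^{\tau'_\lambda}}{\tau'_\lambda}-\theta_\lambda\hat z_\lambda+\frac{|\hat z_\lambda|^{\tau_\lambda}}{\tau_\lambda}\Big).$$

Each summand is nonnegative. The sequence $\boldsymbol y=\boldsymbol w-\hat{\boldsymbol z}$ is finitely supported in $\mathcal U_L:=\{\lambda\in\mathcal U:|\lambda|\le L\}$. Since $|w_\lambda|^{\tau_\lambda}=|\theta_\lambda|^{\tau_\lambda'}$ on $\mathcal U$, Young's inequality and (5.3) show that

$$X(\boldsymbol0)\lesssim N,\qquad \Gamma+\sum_\lambda|w_\lambda|^{\tau_\lambda}+\sum_\lambda|y_\lambda|^{\tau_\lambda}\lesssim X. \tag{5.4}$$

**5.1. The Effect of Coarsening.** Put $g_\lambda=\langle f_\lambda,\psi_\lambda\rangle$ for $\lambda\in\mathcal U$.

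**Lemma 5.2.** *We have $\sum_{\lambda\in\mathcal U}g_\lambda y_\lambda\ge\mathcal G+\frac34\|r\|_{L^p}^p-CX$.*

*Proof.* Let $e_\pm=\Psi_\pm(\check{\boldsymbol w}+\check{\boldsymbol z})$, so that

$$a-a^*=\Psi_+\boldsymbol y-e_+,\qquad b-b^*=\Psi_-\boldsymbol y-e_-.$$

Apply Lemma 3.4 to $\check{\boldsymbol w}$ with $\kappa=\tau_\pm$, and to $\check{\boldsymbol z}$ with some $\kappa\in(q_\pm,p_\pm)$. This gives $\|e_\pm\|_{L^{p_\pm}}^{p_\pm}\lesssim X$. By Lemma 3.5, Young's inequality, (3.1), (5.3) and (5.4),

$$|\langle\Psi_\pm\boldsymbol y,e_\mp\rangle|\lesssim\sum_{\mathcal J_\pm}|y_\mu|^{\tau_\pm}+\sum_{\mathcal J_\mp}\big(|\check w_\lambda|^{\tau_\pm'}+|\check z_\lambda|^{\tau_\pm'}\big)\lesssim X.$$

Since $\Psi_\pm\boldsymbol y\in E_\pm$, we have $\langle\Psi_+\boldsymbol y,\Psi_-\boldsymbol y\rangle=0$. Hence $|\langle a-a^*,b-b^*\rangle|\lesssim X$. Now (2.3) gives

$$\sum_\lambda g_\lambda y_\lambda=\mathcal G+\|r\|_{L^p}^p-\langle a-a^*,b-b^*\rangle+\langle\phi(r),e_+\rangle-\langle r,e_-\rangle.$$

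By Young's inequality, the last two terms together have modulus at most $\frac14\|r\|_{L^p}^p+CX$. □

**5.2. The Effect of Sampling.** For $x,x'\in S_\lambda$, set

$$R=\max\Big\{1,\frac{|r(x)|}{\bar M^{1/p}},\frac{|r(x')|}{\bar M^{1/p}}\Big\},\qquad \chi=\min\{R,\max(1,H)^{\bar s}\}.$$

Lemmas 2.3 and 4.1 give

$$[r]_\lambda\lesssim\bar M^{1/p}\max(1,H)^{\bar s},\qquad [\phi(r)]_\lambda\lesssim\bar M^{1/p'}R^{p-2}H^{\bar s}.$$

For exceptional $\lambda$ we have applied Lemma 2.3 at each of the two points with $\tilde a=\tilde b=0$. We also have the trivial bounds $[r]_\lambda\le2\bar M^{1/p}R$ and $[\phi(r)]_\lambda\le2\bar M^{1/p'}R^{p-1}$. Since $2^{|\lambda|d}=\bar M/H$, (3.3) yields

$$|Q_\lambda f_\lambda|\lesssim\bar M\,H^{-1/p_\pm}R^{n_\pm}\chi\quad(\lambda\in\mathcal U_\pm),\qquad n_+:=p-2,\quad n_-:=0. \tag{5.5}$$

By (3.1), $n_\pm\tau_\pm'<p$. The next lemma uses such a strict inequality to sum over all levels without a logarithmic loss. We write $h(t)=\min(t,1/t)$, with $h(0)=0$.

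**Lemma 5.3.** *Let $\alpha,\eta>0$ and $0\le p_1<p$. Then*

$$\sum_{\lambda\in\mathcal U}I_\lambda\big(\bar M\,h(H)^\alpha R^{p_1}\big)\le\eta\|r\|_{L^p}^p+C(\alpha,\eta,p_1)\,\Gamma.$$

*Proof.* Since $h\le1$, we may decrease $\alpha$ so that $\alpha p<p-p_1$. For integrable $G\ge0$, let $\bar G=\max\{G(x),G(x')\}$. By bounded overlap and a two-sided geometric sum,

$$\sum_\lambda I_\lambda\big(\bar G\,h(2^{-|\lambda|d}\bar G)^\alpha\big)\le\sum_\lambda\int_{S_\lambda}G\,h(2^{-|\lambda|d}G)^\alpha\lesssim\int_\Omega G. \tag{5.6}$$

Let $R_0\ge1$. By (5.6) with $G=M$, the region $R\le R_0$ contributes at most $CR_0^{p_1}\Gamma$.

On the region $R>R_0$ take $G=|r|^p$, so that $\bar G=\bar MR^p$. Since $h(H)\le R^ph(HR^p)$, the integrand is at most

$$R_0^{\,p_1-p+\alpha p}\,\bar G\,h(2^{-|\lambda|d}\bar G)^\alpha.$$

Apply (5.6) and choose $R_0$ large. □

The procedure **STEP** draws only pairs with $H\ge1$. It therefore misses the part

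$$g_\lambda^0=I_\lambda(1_{H<1}\,Q_\lambda f_\lambda)$$

of $g_\lambda$.

**Lemma 5.4.** *We have $\sum_{\lambda\in\mathcal U}|g^0_\lambda y_\lambda|\le\frac18\|r\|_{L^p}^p+CX$.*

*Proof.* For $H<1$ we have $\chi=1$. Let $\lambda\in\mathcal U_\pm$. Jensen's inequality, (5.5) and $|S_\lambda|\sim H/\bar M$ give

$$|g_\lambda^0|^{\tau_\pm'}\le|S_\lambda|^{\tau'_\pm-1}I_\lambda\big(1_{H<1}|Q_\lambda f_\lambda|^{\tau_\pm'}\big)\lesssim I_\lambda\big(1_{H<1}\,\bar M\,H^{\tau_\pm'/p_\mp-1}R^{n_\pm\tau_\pm'}\big).$$

By (3.1), the exponent of $H$ is positive and that of $R$ is less than $p$. Hence Lemma 5.3 applies. We conclude by $|g_\lambda^0y_\lambda|\le|g_\lambda^0|^{\tau_\lambda'}+|y_\lambda|^{\tau_\lambda}$ and (5.4). □

**5.3. One Descent Step.**

**Proposition 5.5.** *Let $X^{\rm new}$ be the value of $X$ after one call of* **STEP**. *Conditionally on the present state,*

$$\Gamma\,\mathbb E[X^{\rm new}-X]\le-\mathcal G-\tfrac12\|r\|_{L^p}^p+CX.$$

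*Proof.* Suppose that $\lambda\in\mathcal U_\pm$ is drawn, and write $\tau=\tau_\pm$. We use Taylor's formula for $|\theta|^{\tau'}/\tau'$ if $\tau'>2$, and the Hölder continuity of its derivative if $\tau'\le2$. This gives

$$X^{\rm new}-X\le-\Delta\,y_\lambda+CD,\qquad D:=|\Delta|^{\tau'}+1_{\tau<2}\,|w_\lambda|^{2-\tau}\Delta^2.$$

The triple $(\lambda,x,x')$ has density $\rho_{|\lambda|}(x)/(\Gamma|S_\lambda|)$, and $\Delta$ is symmetric in $(x,x')$. The sum $\rho_{|\lambda|}(x)+\rho_{|\lambda|}(x')$ vanishes if $H<1$. It is $\sim\bar MH^{-\epsilon}$ if $H\ge1$, because $\rho_j$ is a non-decreasing function of $M$. Symmetrizing and using (3.3), we obtain

$$\Gamma\,\mathbb E[X^{\rm new}-X]\le-\sum_{\lambda\in\mathcal U_L}(g_\lambda-g^0_\lambda)y_\lambda+C\sum_{\lambda\in\mathcal U_L}I_\lambda\big(1_{H\ge1}\,\bar MH^{-\epsilon}D\big). \tag{5.7}$$

We claim that, for some $p_1<p$,

$$D\lesssim R^{p_1}\qquad\text{whenever }H\ge1. \tag{5.8}$$

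By (5.5), $\chi\le H^{\bar s}$ and $\epsilon+\bar s<1/p\le1/p_\pm$,

$$|\Delta|\lesssim H^{\epsilon-1/p_\pm}R^{n_\pm}\chi\le R^{n_\pm}. \tag{5.9}$$

Since $n_\pm\tau'<p$, this settles the first term of $D$.

Now let $\tau<2$. We have $|w_\lambda|^\tau\le H$. This is trivial if $|w_\lambda|<1$ and follows from (4.1) otherwise. The first inequality in (5.9) then gives

$$|w_\lambda|^{2-\tau}\Delta^2\lesssim H^{2\bar s+2\epsilon-1}R^{2n_\pm}\chi^2.$$

For small $\beta>0$ we have

$$R^{2n_\pm}\chi^2\le R^{p-\beta}H^{\bar s(p-2+\beta)}.$$

For the lower sign this follows from $\chi^2\le R^{2-\beta}H^{\bar s\beta}$. For the upper sign, $\tau_+'>2$ and (3.1) force $p<4$, and we use $\chi^2\le R^{4-p-\beta}H^{\bar s(p-2+\beta)}$.

The resulting exponent of $H$ is

$$p\bar s+2\epsilon-1+\beta\bar s=-(1-p\bar s)/p'+\beta\bar s,$$

which is negative for small $\beta$. This proves (5.8).

By Lemma 5.3, the last term of (5.7) is at most $\frac18\|r\|_{L^p}^p+C\Gamma$. Since $\boldsymbol y$ is supported in $\mathcal U_L$, Lemmas 5.2 and 5.4 complete the proof. □

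**5.4. Proof of Theorem 5.1.** Consider the infinite sequence of states generated by **STEP**. It is independent of $T$. Mark the quantities after $k$ steps by an index $k$, and put

$$\mathcal E_k=\mathcal G_k+\tfrac12\|r_k\|_{L^p}^p\ge0,\qquad t_k=\sum_{i<k}\Gamma_i^{-1}.$$

Let $\mathbb E_k$ denote expectation conditional on the first $k$ steps. By (5.4), $1\lesssim X_k/\Gamma_k$. Proposition 5.5 therefore gives, with a larger constant $C_1$,

$$\mathbb E_kX_{k+1}+1+\frac{\mathcal E_k}{\Gamma_k}\le\Big(1+\frac{C_1}{\Gamma_k}\Big)X_k\le e^{C_1/\Gamma_k}X_k.$$

In particular, every $X_k$ is integrable. The time $t_{k+1}$ is determined by the first $k$ steps. Multiplying by $e^{-C_1t_{k+1}}$, taking expectations and summing over $k$, we obtain

$$\mathbb E\sum_{k\ge0}e^{-C_1t_{k+1}}\Big(1+\frac{\mathcal E_k}{\Gamma_k}\Big)\le X_0\lesssim N.$$

Since $\Gamma_k\ge1$, the inequality $t_k\le1$ implies $t_{k+1}\le2$. Hence

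$$\mathbb E\sum_{k:\,t_k\le1}\Big(1+\frac{\mathcal E_k}{\Gamma_k}\Big)\lesssim N. \tag{5.10}$$

The algorithm stops at the index $K$ with $t_K\le T<t_{K+1}$. Thus $K\le\#\{k:t_k\le1\}$, and $\mathbb EK\lesssim N$. Given the sequence of states, the event $K=k$ has probability at most $1_{t_k\le1}/\Gamma_k$. Hence (5.10) also gives $\mathbb E\,\mathcal E_K\lesssim N$.

In the original variables, the three expectations in (5.1) and (5.2) are therefore bounded by multiples of $\delta_+^pN$, $\delta_-^{p'}N$ and $\delta_+\delta_-N$. These are the asserted bounds. Finally, a step calls **RESOLVE** at most twice and creates at most one coefficient. □

**Remark 5.6.** (i) Let $\hat a_0,\hat b_0$ be the thresholded data in the original variables. By Lemma 3.4 and (5.3), their errors in $L^{p_\pm}$ are $\lesssim B_\pm N^{-s_\pm}$. The pair $(\xi,\zeta)$ solves (2.1) *exactly* for the data $\hat a_0+\xi-a$ and $\hat b_0+\zeta-b$. Thus (5.1) bounds the backward error.

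(ii) If $p=2$, $s_+=s_-=s$ and $B_+=B_-$, there is only one threshold. With $L=\infty$, one and the same algorithm then achieves the stated balance for all $s<\bar s$ as this threshold tends to zero, without knowledge of $s$ or $B_\pm$.

## 6. Optimality Properties

**6.1. The Operation Count.** We assign unit cost to arithmetic operations, elementary functions, draws from a fixed distribution, and calls of **RESOLVE**. The same holds for index operations: locating a point on a given level, accessing a stored coefficient, and comparing positions in the depth-first ordering of the cells.

**Proposition 6.1.** *Let the assumptions of Theorem 5.1 hold, with $N\ge2$. In Case II, assume also that $|z_\lambda|\le C_z2^{-\kappa|\lambda|}$ for some known $C_z,\kappa>0$, and choose an admissible $L=O(\log N)$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,* **SOLVE** *needs $O(N\log N)$ operations. The constant depends also on $\eta$ and, in Case II, on $\kappa$ and $C_z/B_\pm$.*

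*Proof.* By Markov's inequality, $K\le CN/\eta$ with probability at least $1-\eta$. It suffices to show that, with $O(N)$ stored coefficients, a step or the insertion of a data coefficient costs $O(\log N)$.

We keep the integrals of the summands of (4.1) in a balanced tree of partial sums. This provides $\Gamma$ and allows us to draw or update a summand in $O(\log N)$ operations. Given the summand, $x$ is drawn from a fixed reference density on one of boundedly many cells. The level in step 2 of **STEP** is obtained from a geometric random variable and one acceptance test.

It remains to evaluate $a$, $b$ and $M$ at two points. In Case II, summation over the levels costs $O(L)$.

In Case I, these functions are sums of $O(N)$ terms $P\,1_I$, with a polynomial $P$ and a cell $I$. In the depth-first ordering each cell is an interval. We store $P$ at its left end and $-P$ at its right end in a balanced search tree with subtree sums. A point evaluation then reduces to a prefix sum. Evaluations and updates both cost $O(\log N)$. □

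**6.2. The Range of Rates.** We now show that for $p=2$ the value $s^*=1/d$ of Case I cannot be raised.

Let $\Omega=(0,1)^d$, $m=d$ and $a_0(x)=b_0(x)=x$, this field being one of the data functions of level zero. Let $\varphi\neq0$ be a compactly supported $C^1$ spline. We assume that the system indexed by $\mathcal U_+$ contains the gradients of

$$\varphi_\lambda=2^{j(d/2-1)}\varphi(2^j\cdot-k),\qquad k\in\mathbb Z^d,$$

whenever $j$ is large and the support lies in a fixed interior subcube. This is the case for the usual spline wavelets.

A *query* consists of $\alpha\in[0,1]$ and $y\in\mathbb R^d$. It returns the pair $(\xi,\zeta)$ with $\zeta=\nabla W(\xi)$ and $\alpha\xi+(1-\alpha)\zeta=y$, together with $W(\xi)$. Evaluations of $W$, of its conjugate $W^*$, of their gradients and of **RESOLVE** are all queries.

**Theorem 6.2.** *In this setting, let $p=2$ and $s>1/d$, and let $K$ be a sufficiently large integer. Consider any randomized algorithm which, for each integrand, makes at most $K$ queries in expectation and returns a field $a$. There is a convex $W\in C^{1,1}(\mathbb R^d)$, with $\nabla W(0)=0$ and $\frac23I\le D^2W\le2I$, whose solution has coefficients with $\|\boldsymbol z\|_{\mathcal A^s_\pm}\le1$ and satisfies*

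$$\big(\mathbb E\|a-a^*\|_{L^2}^2\big)^{1/2}\gtrsim K^{-\tilde s},\qquad \tilde s=\frac{d+2}{d(2s+1)}\,s<s.$$

*Proof.* Choose $j$ with $2^{jd}\sim K$ and a set $P$ of $16K$ indices of this scale, such that the supports of the $\varphi_\lambda$ are disjoint and lie in $\Omega$. Put

$$\delta=c\,2^{-j(1+d/2)},\qquad n=\lfloor\delta^{-1/(s+1/2)}\rfloor-1.$$

Since $s>1/d$, we have $1\le n\le4K$ for large $K$. For $Z\subset P$ with $\#Z=n$, define $W_Z$ by

$$W_Z^*(\zeta)=\tfrac12|\zeta|^2+\delta\sum_{\lambda\in Z}\varphi_\lambda(\zeta).$$

For small fixed $c$ we have $\frac12I\le D^2W_Z^*\le\frac32I$, so $W_Z$ has the stated properties. The solution of (2.1) is

$$b^*(x)=x,\qquad a^*(x)=\nabla W_Z^*(x)=x+\delta\sum_{\lambda\in Z}\nabla\varphi_\lambda(x).$$

By the choice of $n$, its coefficients satisfy $\|\boldsymbol z\|_{\mathcal A^s_\pm}\le1$.

A query solves $\zeta+\alpha\delta\sum_{Z}\nabla\varphi_\lambda(\zeta)=y$. Each map $\zeta\mapsto\zeta+\alpha\delta\nabla\varphi_\lambda(\zeta)$ is a bijection which fixes the complement of $\operatorname{supp}\varphi_\lambda$, and so maps this support onto itself. The answer therefore depends on $Z$ only through whether $\lambda\in Z$ for the one index, if any, with $y\in\operatorname{supp}\varphi_\lambda$. We may assume that this membership is revealed.

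Draw $Z$ uniformly at random. Run the algorithm for at most $4K$ queries, and then inspect further indices until exactly $4K$ distinct ones are known. The event $F$ that the algorithm finishes within $4K$ queries has probability at least $3/4$. Let $n'$ be the number of undiscovered elements of $Z$. By symmetry $\mathbb En'=3n/4$, whence $\mathbb E[n'1_F]\ge n/2$.

Condition on the inspections and on the random choices of the algorithm. Each of the $12K$ remaining indices belongs to $Z$ with probability $n'/(12K)\le1/3$. Since the supports are disjoint, the conditional variance of $a^*$ in $L^2$ is at least $\frac23n'\delta^2\|\nabla\varphi\|_{L^2}^2$. On $F$ the output is determined by the conditioning. Thus

$$\mathbb E\|a-a^*\|_{L^2}^2\ge\tfrac13n\delta^2\|\nabla\varphi\|_{L^2}^2\sim\delta^{4s/(2s+1)}\sim K^{-2\tilde s}.$$

Some $Z$ attains at least this average. □

For these integrands, (5.1) and (5.2) would give the error $O(K^{-s})$. Hence no algorithm satisfies the conclusion of Theorem 5.1 for $s_\pm=s>1/d$.

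**Remark 6.3.** On the torus the same bound holds for systems with two components, with $\|\boldsymbol z\|_{\mathcal A^s_\pm}\lesssim1$. Take cubes $\Omega_1\Subset\Omega_2\Subset(0,1)^d$ and $a_0=b_0=(\nabla v_1,\nabla v_2)$, with periodic $C^1$ splines $v_1,v_2$. Choose them so that $\nabla v_1=x$ on $\Omega_2$, while $\nabla v_2$ equals a unit vector $e$ on $\Omega_1$ and vanishes outside $\Omega_2$. Place the supports in $\Omega_1$ and set

$$W_Z^*(\zeta_1,\zeta_2)=\tfrac12|\zeta|^2+\delta\,\vartheta(\zeta_2)\sum_{\lambda\in Z}\varphi_\lambda(\zeta_1),$$

where the smooth cutoff $\vartheta$ equals one near $e$ and zero near the origin. Then $\nabla W_Z^*(b_0)=a_0+\delta(\sum_Z\nabla\varphi_\lambda,0)$, and the rest of the proof is unchanged.

## 7. Examples

We consider (1.1) with homogeneous Dirichlet or periodic conditions. Then $a^*=\nabla u$, and the output is $a=\nabla u_N$ for a computed function $u_N$. We suppose that Assumptions 2.1, 2.2, 3.1 and 3.2 hold with $s_\pm=s<s^*$. This includes the existence and approximability of a flux. In this section $r=a-\xi$, and constants may depend on $B_\pm$ and on the stated constants of $W$.

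**7.1. Non-smooth and Constrained Problems.** Let $p=2$, and let $W-\frac c2|\cdot|^2$ be convex for some $c>0$. Examples are the Bingham pipe flow integrand $\frac12|\xi|^2+g|\xi|$ with $g\geq0$, and the elastoplastic torsion integrand, which is $\frac12|\xi|^2$ for $|\xi|\le1$ and $+\infty$ otherwise. In both cases **RESOLVE** is an explicit formula.

Since $c\|\xi-\nabla u\|_{L^2}^2\le\mathcal G$, Theorem 5.1 gives

$$\big(\mathbb E\|\nabla(u-u_N)\|_{L^2}^2\big)^{1/2}\lesssim N^{-s}.$$

Thus the $N$-term rate is attained in $H^1$ with $O(N)$ expected local evaluations, without smoothing the integrand.

**7.2. Degenerate Problems.** Let $p=2$, and let $W$ be convex with $\Lambda$-Lipschitz gradient. This covers the optimal design integrand and the squared distance to a closed convex set. Minimizers need not be unique. We have

$$J(u_N)-J(u)=\int_\Omega W(a)-W(a^*)-b^*\cdot(a-a^*).$$

Use $W(a)\le W(\xi)+\zeta\cdot r+\frac\Lambda2|r|^2$ and $W(\xi)-W(a^*)\le\zeta\cdot(\xi-a^*)$. Together with the co-coercivity estimate $\|\zeta-b^*\|_{L^2}^2\le\Lambda\mathcal G$, these give

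$$J(u_N)-J(u)\le\mathcal G+\langle\zeta-b^*,r\rangle+\tfrac\Lambda2\|r\|_{L^2}^2\le\tfrac32\mathcal G+\Lambda\|r\|_{L^2}^2.$$

Hence $\mathbb E[J(u_N)-J(u)]\lesssim N^{-2s}$.

On the torus no separate hypothesis on the flux is needed. It suffices that $\nabla u,b_0\in B^{sd}_{q,q}$ with $1/q=s+1/2$ and $s<1/d$. Indeed, this space is characterized by first differences, so it also contains $\nabla W(\nabla u)$.

**7.3. The Non-linear Laplacian.** Let $p>2$ and $W(\xi)=\frac1p\sum_i|\xi_i|^p$, as in [3, §7.1]. Put $V(\xi)=(|\xi_i|^{(p-2)/2}\xi_i)_i$. The standard scalar inequalities for powers give

$$J(u_N)-J(u)\sim\|V(a)-V(a^*)\|_{L^2}^2,\qquad \mathcal G\sim\|V(\xi)-V(a^*)\|_{L^2}^2\gtrsim\|\xi-a^*\|_{L^p}^p.$$

By the inequalities of Hölder and Young,

$$\|V(a)-V(\xi)\|_{L^2}^2\lesssim(\|\xi\|_{L^p}+\|r\|_{L^p})^{p-2}\|r\|_{L^p}^2\lesssim\|a^*\|_{L^p}^{p-2}\|r\|_{L^p}^2+\mathcal G+\|r\|_{L^p}^p.$$

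Theorem 5.1 therefore yields

$$\mathbb E\|\nabla(u-u_N)\|_{L^p}^p\lesssim\mathbb E[J(u_N)-J(u)]\lesssim N^{-2s}.$$

This is the energy accuracy guaranteed by an approximation of $u$ with error $N^{-s}$ in $W^{1,p}$. In the norm itself we obtain only the rate $2s/p$. We have not used a norm equivalence between $W^{1,p}$ and $\ell_p$, so the perturbation of the functional made in [3] is not needed.

## Appendix A. Proof of Lemma 2.3

Write $\Delta a=a-\tilde a$, define $\Delta b$ and $\Delta r$ likewise, and let $\Delta\phi=\phi(r)-\phi(\tilde r)$. We may assume $r\ne\tilde r$. For $p\ge2$ one has

$$|\Delta\phi|\sim(|r|+|\tilde r|)^{p-2}|\Delta r|,\qquad \Delta\phi\cdot\Delta r\ge c\,|\Delta\phi||\Delta r|, \tag{A.1}$$

with $c\in(0,1]$ depending only on $p$. Monotonicity of $A$ gives $(\Delta a-\Delta r)\cdot(\Delta b+\Delta\phi)\ge0$, and hence

$$c\,|\Delta r||\Delta\phi|\le|\Delta a||\Delta b|+|\Delta a||\Delta\phi|+|\Delta r||\Delta b|.$$

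It follows that $|\Delta a|\ge\frac c3|\Delta r|$ or $|\Delta b|\ge\frac c3|\Delta\phi|$. In the first case, both assertions follow from (A.1). In the second, they follow from $|\Delta r|^{p-1}\lesssim|\Delta\phi|\lesssim|\Delta b|$. The last statement of the lemma follows from $0\in A(0)$ and uniqueness in (2.2). □

## References

[1] J. Bai, S. Lu, and L. Shi, *Adaptive Schauder stochastic mirror descent in Banach spaces*, arXiv:2608.13121 (2026).

[2] L. Belenki, L. Diening, and C. Kreuzer, *Optimality of an adaptive finite element method for the p-Laplacian equation*, IMA J. Numer. Anal. **32** (2012), 484–510.

[3] C. Canuto and K. Urban, *Adaptive optimization of convex functionals in Banach spaces*, Preprint 2004-01, Universität Ulm; SIAM J. Numer. Anal. **42** (2005), 2043–2075.

[4] C. Carstensen and N.T. Tran, *Convergent adaptive hybrid higher-order schemes for convex minimization*, arXiv:2111.01181 (2021).

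[5] A. Cohen, W. Dahmen, and R.A. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp. **70** (2001), 27–75.

[6] A. Cohen, W. Dahmen, and R.A. DeVore, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal. **41** (2003), 1785–1823.

[7] A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math. **3** (2017), 181–203.

[8] W. Dahmen and R. Stevenson, *Element-by-element construction of wavelets satisfying stability and moment conditions*, SIAM J. Numer. Anal. **37** (1999), 319–352.

[9] R.A. DeVore, *Nonlinear approximation*, Acta Numerica **7** (1998), 51–150.

[10] J. Eckstein and B.F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program. **111** (2008), 173–199.

[11] D. Ferloni and G. Gantner, *Rate-optimal higher-order adaptive FEM for strongly monotone nonlinear PDEs*, arXiv:2612.36919 (2026).

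[12] G. Gantner, A. Haberl, D. Praetorius, and S. Schimanko, *Rate optimality of adaptive finite element methods with respect to the overall computational costs*, arXiv:2003.10785 (2020).

[13] T. Gantumur, *Optimal adaptive finite element methods in $W^{1,p}$*, arXiv:2611.11668 (2026).

[14] P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal. **5** (1996), 403–415.

[15] C. Kreuzer and E. Süli, *Adaptive finite element approximation of steady flows of incompressible fluids with implicit power-law-like rheology*, ESAIM Math. Model. Numer. Anal. **50** (2016), 1333–1369.

[16] D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, Constr. Approx. **49** (2019), 385–403.

[17] P.G. Lemarié-Rieusset, *Analyses multi-résolutions non orthogonales, commutation entre projecteurs et dérivation et ondelettes vecteurs à divergence nulle*, Rev. Mat. Iberoamericana **8** (1992), 221–237.

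[18] Y. Li and G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766 (2026).

[19] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[20] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[21] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[22] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.

[23] J.E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim. **10** (1983), 247–265.
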